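# The price of passive sampling in reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy can be lost by choosing a training set before any label is seen, when the function to be recovered lies in a reproducing kernel Hilbert space. The largest factor by which active sampling outperforms passive sampling with the same number of labels is shown to equal the Gaussian cotype 2 constant of the space in which the error is measured. This factor is 1 for the squared error and $\sqrt{\pi/2}$ for the absolute error. The dependence on the budget is also determined for every Banach space: the largest gain of $s$ active labels over $5s$ passive ones has the order of the cotype 2 constant computed with $s$ vectors. Hence, this gain is always $O(\sqrt{s/\log s})$, an order attained by the uniform error. The upper bounds hold for every kernel and Gaussian noise level, and the lower bounds need only two rounds of labeling.

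**Keywords:** Active sampling; Cotype; Kernel ridge regression; Nyström approximation; Passive sampling

## 1. Introduction

When labels are expensive, the training inputs must be selected with care. An active scheme selects each input after seeing the previous labels. A passive scheme commits to the whole training set in advance, possibly at random, so that all labels can be requested at once. It is therefore useful to know how much accuracy this convenience costs.

For functions in a reproducing kernel Hilbert space (RKHS), Giménez-Febrer, Pagès-Zamora and Santamaría [1] relate the reconstruction error to the Nyström approximation of the kernel matrix. They argue that Nyström-based passive sampling is optimal for the absolute error, and then turn to the squared error to treat noise. Optimality there means minimizing an upper bound, and no comparison with active schemes is proved. This raises the question of whether passive sampling is truly optimal for the absolute error, and of how the answer depends on the error norm.

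Several results limit the benefit of adaptivity. It is at most a factor of two for deterministic noiseless schemes [2], and there is none on average over a Gaussian prior [3,4]. For randomized noiseless schemes and the squared error, passive sampling is optimal up to constant factors in the error and in the number of labels [5,6].

On the other hand, Heinrich [7] showed that adaptivity can help randomized schemes on non-Hilbert classes. With arbitrary linear measurements, Kunsch and Wnuk [8] obtained a gain of order $\sqrt{s/\log s}$ for the uniform error on a Hilbert ball. Krieg, Novak and Ullrich [9] bound the gain on Hilbert balls, even over deterministic schemes, by a factor of order $\sqrt s$. Their bound involves a geometric mean of errors over smaller budgets, and covers function values for the uniform error. They leave open the logarithmic factors and the general case of function values. These works use the mean error, while the root mean square error is used here.

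This paper identifies the largest gain exactly, for every Banach space of errors, and finds its order at each budget with no logarithmic gap. In particular, passive sampling is exactly optimal for the squared error but not for the absolute error, where the largest gain is $\sqrt{\pi/2}\approx1.25$. The passive schemes apply kernel ridge regression (KRR) with surrogate kernels. The bound for a given budget comes from running the active scheme on a simulated Gaussian function whose covariance contains random rank-one terms.

Section 2 sets up the problem, and Section 3 compares schemes with equal budgets. Section 4 studies the dependence on the budget and proves that the bounds are sharp. Section 5 specializes the results to $\ell_p$ errors, and Section 6 concludes.

**Notation.** The superscripts $T$ and $\dagger$ indicate transpose and pseudoinverse, and $\preceq$ is the positive semidefinite order. The $g_j$ are independent standard Gaussian variables, and $\gamma_p=(\mathbb E|g_1|^p)^{1/p}$. The letters $c,C$ stand for positive absolute constants that may change between occurrences.

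## 2. Sampling and reconstruction in RKHSs

As in [1], consider $N$ inputs with kernel matrix $K\succeq0$. The RKHS $\mathcal H\subseteq\mathbb R^N$ is the range of $K$, with $\|f\|_{\mathcal H}^2=f^TK^\dagger f$. The labels are $y=f+w$, where $w\sim\mathcal N(0,\nu^2I)$ and $\nu\ge0$. A set of distinct inputs is represented by its binary sampling matrix $S$.

Errors are measured by $\|x\|=\|Lx\|_Y$, where $Y\neq\{0\}$ is a real Banach space and $L:\mathbb R^N\to Y$ is linear. The main examples are the $\ell_p$ norms over all $N$ inputs.

An *active scheme* with budget $s$ draws a random seed and requests at most $s$ labels, each chosen from the seed and the previous labels. It then outputs an estimate $\hat f$. All rules are measurable, and may depend on everything except $f$ and $w$. The scheme is *passive* if the seed alone determines the inputs.

Fix $\mu>0$. Let $\rho_{\rm act}(s)$ and $\rho_{\rm pas}(s)$ be the infima of the numbers $\rho$ for which an active or a passive scheme, respectively, satisfies
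$$\mathbb E\|f-\hat f\|^2\le\rho^2\left(\|f\|_{\mathcal H}^2+\nu^2/\mu\right)\quad\forall f\in\mathcal H.\tag{1}$$
Like the bounds in [1], this guarantee scales with the size of the function.

The usual minimax risk over a ball will also be covered. Put $B=\nu/\sqrt\mu$ if $\nu>0$, and $B=1$ otherwise. Define $\bar\rho_{\rm act}(s)$ and $\bar\rho_{\rm pas}(s)$ in the same way through
$$\mathbb E\|f-\hat f\|^2\le\bar\rho^2B^2\quad\text{whenever }\|f\|_{\mathcal H}\le B.\tag{2}$$
For either type of scheme, $\bar\rho\le\sqrt2\,\rho$.

**Nyström residual.** A *surrogate kernel* is a matrix $\Omega\succeq0$ with range in $\mathcal H$. Given $\Omega$ and $S$, let
$$Q=S\Omega S^T+\nu^2I,\qquad P=\Omega S^TQ^\dagger S,\qquad\Sigma(\Omega,S)=\Omega-P\Omega.$$
Then $Py$ is the KRR estimate with kernel $\Omega$, and $\Sigma\preceq\Omega$ is the residual of the regularized Nyström approximation of $\Omega$. Expanding the right-hand side shows that
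$$\Sigma=(I-P)\Omega(I-P)^T+\nu^2PP^T.\tag{3}$$

**Cotype constants.** Let $C_Y(s)\geq 1$ be the smallest number such that
$$\sum_{j=1}^s\|v_j\|_Y^2\le C_Y(s)^2\;\mathbb E\Big\|\sum_{j=1}^sg_jv_j\Big\|_Y^2\quad\forall v_1,\dots,v_s\in Y.\tag{4}$$
The Gaussian cotype 2 constant of $Y$ is $C_Y=\sup_sC_Y(s)$, which may be infinite.

Write $\mathcal E(\Sigma)=\mathbb E\|z\|^2$ for $z\sim\mathcal N(0,\Sigma)$. By Jensen's inequality, $\mathcal E$ is monotone with respect to $\preceq$. Three standard lemmas are needed, the first of which is the basis of the average-case results in [3,4].

**Lemma 1.** *Run an active scheme on $F\sim\mathcal N(0,\Omega)$, and let $S$ be the selected set. Given the seed and the observed labels, $F\sim\mathcal N(Py,\Sigma(\Omega,S))$. Moreover,*
$$\mathbb E\,(Sy)^TQ^\dagger Sy\le s.$$
*For two surrogate kernels with the same range, the likelihood ratio of the observations is the ratio of the corresponding $\mathcal N(0,Q)$ densities at $Sy$.*

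*Proof.* Fix the seed and an ordered tuple of inputs. Whether the scheme selects this tuple depends only on the labels of the tuple, and not on $\Omega$. Hence the conditional law and the likelihood ratio are those of a fixed design.

The same reasoning applies after each label. The quadratic form is the sum of the squared standardized prediction errors of the successive labels, omitting those with zero variance. There are at most $s$ terms, each with conditional mean one. □

**Lemma 2.** *Let $F\sim\mathcal N(\bar F,\Sigma)$ take values in $\mathcal H$, and let $x\in\mathbb R^N$. Then $\mathbb E\|F-x\|^2\ge\mathcal E(\Sigma)$. If $\|\bar F\|_{\mathcal H}\le B/2$ and $\operatorname{Tr}(K^\dagger\Sigma)\le B^2/100$, then also*
$$\mathbb E\left[\|F-x\|^2\,\mathbf 1\{\|F\|_{\mathcal H}\le B\}\right]\ge\mathcal E(\Sigma)/2.$$

*Proof.* Let $z=F-\bar F$. By convexity, the average of $\|\bar F+z-x\|^2$ and $\|\bar F-z-x\|^2$ is at least $\|z\|^2$. This proves the first claim, and bounds the second expectation from below by $\mathbb E[\|z\|^2\mathbf 1\{\|z\|_{\mathcal H}\le B/2\}]$.

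By monotonicity of $\mathcal E$, the map $u\mapsto\|\Sigma^{1/2}u\|$ is $\mathcal E(\Sigma)^{1/2}$-Lipschitz. The Gaussian Poincaré inequality therefore gives $\mathbb E\|z\|^4\le5\,\mathcal E(\Sigma)^2$. Since $\Pr(\|z\|_{\mathcal H}>B/2)\le1/25$, the Cauchy–Schwarz inequality shows that the indicator removes at most $\mathcal E(\Sigma)/\sqrt5$. □

**Lemma 3.** *Let $\{\psi_P\}$ be a family of continuous functions on a compact metric space $U$. Suppose that $\inf_P\int\psi_P\,d\pi\le a$ for every probability measure $\pi$ on $U$. Then, for each $\eta>0$, some finitely supported random $P$ satisfies $\mathbb E\psi_P(u)\le a+\eta$ for all $u\in U$.*

*Proof.* Apply the minimax theorem [10] to the bilinear pairing between the convex hull of the family and the weakly compact set of probability measures on $U$. □

## 3. Passive sampling with the same number of labels

Let $G(s)$ be the smallest number such that every surrogate kernel satisfies
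$$\min_{S}\mathcal E(\Sigma(\Omega,S))\le G(s)^2\left(\operatorname{Tr}(K^\dagger\Omega)+\nu^2/\mu\right),\tag{5}$$
where $S$ selects at most $s$ inputs. Thus, $G(s)$ measures the best Nyström approximation of the least favorable surrogate. Least favorable Gaussian covariances are classical for a prescribed design [11,12]. The next theorem uses them when the design is optimized.

**Theorem 1.** *If $C_Y<\infty$, then for every $K,L,\nu,\mu$ and $s$,*
$$G(s)\le\rho_{\rm act}(s)\le\rho_{\rm pas}(s)\le C_Y\,G(s).\tag{6}$$
*For the last inequality, it suffices to use schemes that draw $(\Omega,S)$ from a finite list and output $Py$.*

*Proof.* Averaging (1) over $F\sim\mathcal N(0,\Omega)$ and applying Lemmas 1 and 2 gives the first inequality. The second is immediate.

For the third, note that any square-integrable random vector $x$ satisfies
$$\mathbb E\|x\|^2\le C_Y^2\,\mathcal E(\mathbb E\,xx^T).\tag{7}$$
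Indeed, if $x$ takes finitely many values $x_j$ with probabilities $p_j$, this is (4) for $v_j=\sqrt{p_j}Lx_j$. The general case follows by approximation.

Let $U=\{(f,\tau):\|f\|_{\mathcal H}^2+\tau^2/\mu\le1\}$, with the restriction $\tau=0$ if $\nu=0$. For each KRR matrix $P$, define
$$\psi_P(f,\tau)=\mathbb E_z\|(I-P)f-\tau Pz\|^2,\qquad z\sim\mathcal N(0,I).$$
Take a probability measure $\pi$ on $U$. If $\nu>0$, assume first that $\mathbb E_\pi\tau^2>0$, and put $b^2=\nu^2/\mathbb E_\pi\tau^2$. If $\nu=0$, put $b=1$.

The surrogate $\Omega=b^2\,\mathbb E_\pi ff^T$ satisfies $\operatorname{Tr}(K^\dagger\Omega)+\nu^2/\mu\le b^2$. Hence some $S$ has $\mathcal E(\Sigma(\Omega,S))\le b^2G(s)^2$. For the associated $P$, identity (3) shows that the second moment matrix of $(I-P)f-\tau Pz$ is $\Sigma(\Omega,S)/b^2$. Therefore, by (7),
$$\inf_P\int\psi_P\,d\pi\le C_Y^2G(s)^2.$$
If $\nu>0$ and $\mathbb E_\pi\tau^2=0$, mix $\pi$ with an arbitrarily small mass at $(0,\sqrt\mu)$. Since $\psi_P\ge0$, the same bound follows.

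Lemma 3 now provides a random $P$ with $\mathbb E\psi_P\le C_Y^2G(s)^2+\eta$ on $U$. As $\psi_P$ is homogeneous of degree two, setting $\tau=\nu$ gives (1). □

For the Euclidean norm, $C_Y=1$ and $\mathcal E(\Sigma)=\operatorname{Tr}\Sigma$. Hence, for every kernel, noise level and budget,
$$\rho_{\rm act}(s)^2=\rho_{\rm pas}(s)^2=\sup_{\Omega\ne0}\frac{\min_S\operatorname{Tr}\Sigma(\Omega,S)}{\operatorname{Tr}(K^\dagger\Omega)+\nu^2/\mu}.\tag{8}$$
The link between sampling and Nyström approximation proposed in [1] thus becomes an identity once $K$ is replaced by the least favorable surrogate.

**Remark 1.** For the absolute error, let $D(s)$ be defined like $G(s)$, with $(\sum_i\Sigma_{ii}^{1/2})^2$ in place of $\mathcal E(\Sigma)$. Minkowski's inequality can replace (7), and $\mathbb E\|z\|_1=\sqrt{2/\pi}\sum_i\Sigma_{ii}^{1/2}$ for $z\sim\mathcal N(0,\Sigma)$. The same proof then gives
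$$\sqrt{2/\pi}\,D(s)\le\rho_{\rm act}(s)\le\rho_{\rm pas}(s)\le D(s).$$

## 4. The largest gain of active sampling

Theorem 1 says nothing when $C_Y=\infty$, and it ignores the fact that few labels leave little room to adapt. This section derives a bound that depends on $s$, and then constructs kernels for which both bounds are sharp.

### 4.1. Risk analysis for a given budget

The following theorem, proved in Appendix A, shows that only $s$ vectors matter in (4).

**Theorem 2.** *For every $Y,K,L,\nu,\mu$ and $s$,*
$$\rho_{\rm pas}(5s)\le C\,C_Y(s)\,\bar\rho_{\rm act}(s).\tag{9}$$

Here the active scheme only needs to work on the ball, whereas the passive scheme works on all of $\mathcal H$. Since $\bar\rho\le\sqrt2\rho$, the theorem bounds the gain under both (1) and (2).

A bound independent of the norm follows. Order the vectors in (4) by decreasing norm. Conditioning on the $|g_i|$ and applying Jensen's inequality to the signs gives
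$$\mathbb E\Big\|\sum_ig_iv_i\Big\|_Y^2\ge\|v_j\|_Y^2\;\mathbb E\max_{i\le j}g_i^2\ge c\|v_j\|_Y^2\log(j+1).$$
Dividing by $\log(j+1)$ and summing over $j$ yields
$$C_Y(s)\le C\sqrt{s/\log(s+1)}.\tag{10}$$

### 4.2. Active sampling in two rounds

Both constructions below split the inputs into blocks. A first round estimates the energy in each block, and a second round allocates labels accordingly. This strategy, and the use of a prior on one random block against passive schemes, follow Heinrich [7]. The first construction, given in Appendix B, realizes any prescribed family of vectors in (4).

**Lemma 4.** *Let $v_1,\dots,v_m\in Y$ be nonzero, $V=\sum_j\|v_j\|_Y^2$, and $0<\eta<1$. Take integers $d\ge3$ and $M,s'\ge1$, and put $s=M+m(d+2)$. For any $\nu\ge0$ and $\mu=1/m$, there are $K$ and $L$ such that*
$$\rho_{\rm act}(s)^2\le\frac{1+\eta}{M}\,\mathbb E\Big\|\sum_j\xi_jv_j\Big\|_Y^2,\tag{11}$$
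$$\rho_{\rm pas}(s')^2\ge\frac{(1-\eta)V}{(\sqrt{s'}+\sqrt m)^2},\qquad\bar\rho_{\rm pas}(s')^2\ge\frac{V}{500(s'+m)},\tag{12}$$
*where the $\xi_j$ are independent Student variables with $d$ degrees of freedom.*

*If $\nu>0$, $Y=\ell_p$ with $p<\infty$, and the $v_j$ are finitely supported, the error norm can be taken to be a multiple of the $\ell_p$ norm over all inputs.*

The second construction, given in Appendix C, is a counterpart of the example in [8] that uses function values and two rounds.

**Lemma 5.** *For every sufficiently large $s$ there is a kernel such that, for $\nu=0$ and the uniform norm over all inputs,*
$$\rho_{\rm act}(s)\le C\sqrt{(\log s)/s},\qquad\bar\rho_{\rm pas}(5s)\ge c.$$

Define the largest gains
$$\Gamma_Y=\sup_s\,\sup\frac{\rho_{\rm pas}(s)}{\rho_{\rm act}(s)},\qquad\Gamma_Y(s)=\sup\frac{\rho_{\rm pas}(5s)}{\rho_{\rm act}(s)},$$
where the unlabeled suprema run over all $N,K,L,\nu,\mu$ with nonzero denominator. The main result can now be stated.

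**Theorem 3.** *Every Banach space $Y\ne\{0\}$ satisfies*
$$\Gamma_Y=C_Y.\tag{13}$$
*Moreover, there are $c_Y>0$ and $s_Y$, depending only on $Y$, such that*
$$c_Y\,C_Y(s)\le\Gamma_Y(s)\le C\,C_Y(s)\quad\forall s\ge s_Y.\tag{14}$$
*The bounds (14) also hold when the gain is defined with $\bar\rho$.*

*Proof.* The upper bounds are Theorems 1 and 2.

For the lower bound in (13), fix $v_1,\dots,v_m$ and use Lemma 4 with $s'=s$. Letting $\eta\to0$ and $M\to\infty$ gives
$$\Gamma_Y^2\ge V\Big/\,\mathbb E\Big\|\sum_j\xi_jv_j\Big\|_Y^2.$$
As $d\to\infty$, the denominator tends to $\mathbb E\|\sum_jg_jv_j\|_Y^2$. Taking the supremum over the vectors proves (13).

For (14) under both criteria, it suffices to find instances with $\bar\rho_{\rm pas}(5s)\ge c_YC_Y(s)\rho_{\rm act}(s)$ and $\bar\rho_{\rm pas}(5s)>0$. By the theorems of Maurey and Pisier [13] (see also [14, Chapter 9]), one of the following holds:

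- For every $n$, the space $Y$ contains a subspace 2-isomorphic to $\ell_\infty^n$.
- The space $Y$ has some finite cotype $q$. In that case, i.i.d. symmetric variables $\xi_j$ with a finite moment of order greater than $q$ satisfy $\mathbb E\|\sum_j\xi_jv_j\|_Y^2\le A\,\mathbb E\|\sum_jg_jv_j\|_Y^2$, where $A$ depends only on $Y$ and the law of $\xi_1$.

In the first case, apply Lemma 5 and (10), taking $L$ to be the embedding of $\ell_\infty^N$.

In the second case, fix an integer $d>\max(q,2)$. Apply Lemma 4 with
$$m=\lfloor s/(2d+4)\rfloor,\qquad M=s-m(d+2)\ge s/2,\qquad s'=5s,$$
and with vectors that are nearly extremal for $C_Y(m)$. The resulting ratio is at least $cA^{-1/2}C_Y(m)$. Splitting $s$ vectors into groups of size at most $m$ shows that $C_Y(s)^2\le\lceil s/m\rceil C_Y(m)^2$, which completes the proof. □

## 5. Absolute, squared and uniform errors

The setting of [1] corresponds to errors summed over all inputs. Restricting $L$ in this way does not change the answer.

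**Corollary 1.** *Let the error be the $\ell_p$ norm over all inputs, and take suprema over kernels, $\nu$ and $\mu$. The largest gain of active sampling is as follows, where the last two rows hold for large $s$ under both (1) and (2).*

| Error norm | Active and passive budgets | Largest gain |
|---|---|---|
| $p=1$ | equal, arbitrary | exactly $\sqrt{\pi/2}$ |
| $1<p<2$ | equal, arbitrary | exactly $1/\gamma_p$ |
| $p=2$ | equal, arbitrary | exactly $1$ |
| $2<p<\infty$ | $s$ and $5s$ | of order $s^{1/2-1/p}$ |
| $p=\infty$ | $s$ and $5s$ | of order $\sqrt{s/\log s}$ |

*Proof.* The last row follows from Theorem 2, (10) and Lemma 5. For $p<\infty$, the last part of Lemma 4 allows the proof of Theorem 3 to use these norms only. It remains to recall the cotype constants.

For $p\le2$, the inequalities of Minkowski and Jensen give
$$\Big(\sum_j\|v_j\|_p^2\Big)^{1/2}\le\Big\|\Big(\sum_jv_j^2\Big)^{1/2}\Big\|_p=\frac1{\gamma_p}\Big(\mathbb E\Big\|\sum_jg_jv_j\Big\|_p^p\Big)^{1/p}\le\frac1{\gamma_p}\Big(\mathbb E\Big\|\sum_jg_jv_j\Big\|_p^2\Big)^{1/2}.$$
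The columns of an $n\times n$ Hadamard matrix have $\sum_j\|v_j\|_p^2=n^{1+2/p}$ and $\sum_jg_jv_j\sim\mathcal N(0,nI)$. Letting $n\to\infty$, the law of large numbers shows that $C_{\ell_p}=1/\gamma_p$.

For $2<p<\infty$, the space $\ell_p$ has cotype $p$ [14], so Hölder's inequality gives $C_{\ell_p}(s)=O(s^{1/2-1/p})$. The standard basis attains this order. □

## 6. Conclusions

The worst-case cost of fixing a training set in advance has been shown to depend on the error norm through its cotype 2 constants. For the squared error there is no cost, and the optimal risk is a Nyström error. For the absolute error, active sampling saves at most about 20%, and this figure is sharp. For $\ell_p$ errors with $p>2$, two rounds of labeling can give a polynomial gain, whose order has been determined.

The passive schemes are obtained from a minimax theorem, and no efficient construction is claimed. The exact constants concern criterion (1), while only the orders are established for (2). The lower bounds for $p<\infty$ in Corollary 1 use noisy labels, so the sharp constant for the noiseless absolute error is only located in $[1,\sqrt{\pi/2}]$. Whether the factor 5 in Theorem 2 can be removed is also left open.

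## Appendix A. Proof of Theorem 2

Replacing $(K,\mu)$ by $(B^2K,B^2\mu)$ multiplies both sides of (9) by $B$, so assume $B=1$. Take an active scheme with risk at most $e^2>0$ on the unit ball, and put $\Lambda=C_Y(s)\,e$.

**Two experiments.** Let $\pi$ be a probability measure on $U=\{f:\|f\|_{\mathcal H}\le1/15\}$, and let $\Omega=\mathbb E_\pi ff^T$. Draw independently $f_1,\dots,f_s\sim\pi$ and $t_1,\dots,t_s$ uniform on $[0,1]$. Define
$$u_l=\frac{t_lf_l}{\sqrt s},\qquad\Omega_0=\Omega+\sum_{l<s}u_lu_l^T,\qquad\Omega_1=\Omega_0+u_su_s^T.$$
Almost surely, both matrices have the same range as $\Omega$, and $\operatorname{Tr}(K^\dagger\Omega_i)\le2/225<1/100$.

In experiment $i\in\{0,1\}$, the active scheme is run on $F\sim\mathcal N(0,\Omega_i)$. Expectations in this experiment are written $\mathbb E_i$. Let $Q_i,P_i,\Sigma_i$ be the matrices associated with $\Omega_i$ and the selected set $S$. Lemmas 1 and 2, applied conditionally on all $(f_l,t_l)$, give
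$$\mathbb E_i\left[\mathcal E(\Sigma_i)\,\mathbf 1\{\|P_iy\|_{\mathcal H}\le1/2\}\right]\le2e^2.\tag{15}$$

By (3), $\Sigma_1\succeq\sum_{l\le s}(I-P_1)u_lu_l^T(I-P_1)^T$. Hence (4) gives $\sum_l\|(I-P_1)u_l\|^2\le C_Y(s)^2\mathcal E(\Sigma_1)$. The pairs $(f_l,t_l)$ are exchangeable in experiment 1. Writing $f=f_s$ and $t=t_s$, it follows that
$$\mathbb E_1\left[t^2\|(I-P_1)f\|^2\,\mathbf 1\{\|P_1y\|_{\mathcal H}\le1/2\}\right]\le2\Lambda^2.\tag{16}$$

**Removing one term.** In (16), both the sample and the estimator depend on $f$. To remove this dependence, let
$$r=(I-P_0)f,\qquad\lambda=\tfrac1s(Sf)^TQ_0^\dagger Sf,\qquad h=\tfrac1s(Sf)^TQ_0^\dagger Sy.$$
Since $Sf$ lies in the range of $Q_0$, the Sherman–Morrison formula gives
$$(I-P_1)f=\frac r{1+t^2\lambda},\qquad P_1y=P_0y+\frac{t^2h}{1+t^2\lambda}\,r.\tag{17}$$
By Lemma 1, the likelihood ratio of experiment 1 to experiment 0 is
$$(1+t^2\lambda)^{-1/2}\exp\left(\frac{s\,t^2h^2}{2(1+t^2\lambda)}\right)\ge(1+t^2\lambda)^{-1/2}.\tag{18}$$

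Let $\mathcal A=\{\|P_0y\|_{\mathcal H}\le1/4\}$ and $W=1+\lambda+4|h|\,\|r\|_{\mathcal H}$. On $\mathcal A\cap\{t^2\le1/W\}$, one has $\|P_1y\|_{\mathcal H}\le1/2$ and $1+t^2\lambda\le2$. In experiment 0, $t$ is independent of $(\mathbf 1_{\mathcal A},r,W)$. Combining (16)–(18) and integrating $t^2$ over $[0,W^{-1/2}]$ yields
$$\mathbb E_0\left[\mathbf 1_{\mathcal A}\|r\|^2W^{-3/2}\right]\le3\cdot2^{5/2}\cdot2\Lambda^2\le34\Lambda^2.\tag{19}$$

**Bounding the weight.** In experiment 0, $f$ is independent of $(\Omega_0,S,y)$ and has second moment matrix $\Omega\preceq\Omega_0$. Using (3) and Lemma 1,
$$\mathbb E_0\lambda\le1,\qquad\mathbb E_0h^2\le\frac{\mathbb E_0(Sy)^TQ_0^\dagger Sy}{s^2}\le1,\qquad\mathbb E_0\|r\|_{\mathcal H}^2\le\mathbb E_0\operatorname{Tr}(K^\dagger\Sigma_0)\le\frac1{100}.$$
Thus $\mathbb E_0W\le3$. Hölder's inequality and (19) give
$$\mathbb E_0\left[\mathbf 1_{\mathcal A}\|r\|^{4/5}\right]\le(34\Lambda^2)^{2/5}\,3^{3/5}.\tag{20}$$
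Since $P_0y$ is a conditional mean of $F$, one has $\mathbb E_0\|P_0y\|_{\mathcal H}^2\le1/100$. Hence $\mathcal A$ has probability at least $4/5$ in experiment 0. Finally, (3) and (15) give
$$\mathbb E_0\left[\mathbf 1_{\mathcal A}\,\mathcal E(\nu^2P_0P_0^T)\right]\le2\Lambda^2.\tag{21}$$

**The passive scheme.** For each KRR matrix $P$ that uses at most $s$ inputs, define
$$\psi_P(f)=\left(\|(I-P)f\|/\Lambda\right)^{4/5}+\mathcal E(\nu^2PP^T)/\Lambda^2.$$
Conditionally on $\mathcal A$ in experiment 0, $f$ still has law $\pi$ and is independent of $P_0$. So (20) and (21) imply $\inf_P\int\psi_P\,d\pi\le C$. Since $\pi$ was arbitrary, Lemma 3 provides a random $P$ with $\mathbb E\psi_P\le C$ on $U$. By homogeneity and Markov's inequality,
$$\Pr\left(\|(I-P)f\|>x\Lambda\|f\|_{\mathcal H}\right)\le Cx^{-4/5},\qquad\mathbb E\|Pw\|^2\le C\Lambda^2\,\mathbf 1\{\nu>0\}\tag{22}$$
for every $f\in\mathcal H$ and $x>0$.

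Draw five independent copies $P^{(1)},\dots,P^{(5)}$, which together need at most $5s$ labels. Following the median rule of [15], output the estimate $P^{(i)}y$ that is the center of the smallest ball containing three of the five estimates.

If three estimates are within distance $\delta$ of $f$, this ball has radius at most $2\delta$ and contains one of those three. The output error is then at most $3\delta$. Consequently,
$$\|f-\hat f\|\le3\operatorname{median}_i\|(I-P^{(i)})f\|+3\max_i\|P^{(i)}w\|.$$
By (22), the median exceeds $x\Lambda\|f\|_{\mathcal H}$ with probability at most $Cx^{-12/5}$. Since $12/5>2$, integration gives
$$\mathbb E\|f-\hat f\|^2\le C\Lambda^2\left(\|f\|_{\mathcal H}^2+\mathbf 1\{\nu>0\}\right).$$
As $\nu^2/\mu=\mathbf 1\{\nu>0\}$ under the normalization $B=1$, this proves (9). □

## Appendix B. Proof of Lemma 4

**The kernel.** There are finite sets $X_k\subset\mathbb R^k$, affinely spanning $\mathbb R^k$, with the following properties as $k\to\infty$.

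(a) Uniformly over $x,x'\in X_k$, one has $x^Tx'/k-\mathbf 1\{x=x'\}\to0$.

(b) For any unit vectors $\theta_k$ and $x$ uniform on $X_k$, the variable $\theta_k^Tx$ converges in distribution to $\mathcal N(0,1)$, and its second moment tends to 1.

Indeed, $k^2$ independent standard Gaussian vectors have these properties with high probability. Property (a) follows from Bernstein's inequality and a union bound. Property (b) follows from the Vapnik–Chervonenkis bound for half-spaces and the operator norm bound for sample covariances, both of which give errors $O(k^{-1/2})$ [16].

The inputs are the triples $(j,x,i)$ with $j\le m$, $x\in X_k$ and $i\le s$. The kernel is $\mathbf 1\{j=j'\}(1+x^Tx')$, so that
$$f(j,x,i)=a_j+\theta_j^Tx,\qquad\|f\|_{\mathcal H}^2=\sum_j\left(a_j^2+\|\theta_j\|_2^2\right).$$
Define $Lf=\sum_ja_jv_j$ on $\mathcal H$, and extend $L$ linearly to $\mathbb R^N$.

**The active scheme.** The $i$th request in block $j$ is $(j,x,i)$, with a fresh uniform $x\in X_k$. Its label is $a_j+\zeta_{ji}$, and the residuals $\zeta_{ji}$ are independent.

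First request $d+1$ labels per block. Let $\hat\sigma_j^2$ be their unbiased sample variance, and put $\hat\sigma^2=\sum_j\hat\sigma_j^2$. Then request
$$n_j=1+\left\lfloor(M+\tfrac12)\,\hat\sigma_j^2/\hat\sigma^2\right\rfloor$$
further labels in block $j$, with $0/0=0$, and let $\hat a_j$ be their mean. Output the function with parameters $(\hat a,0)$. At most $s$ labels are used.

Put $\sigma_j^2=\|\theta_j\|_2^2+\nu^2$ and $\sigma^2=\sum_j\sigma_j^2$, so that $\sigma^2\le\|f\|_{\mathcal H}^2+\nu^2/\mu$. If $\sigma=0$ the error vanishes, so assume $\sigma>0$.

Suppose first that $\zeta_{ji}\sim\mathcal N(0,\sigma_j^2)$ exactly, as in Stein's two-stage procedure [17]. Then $\hat\sigma_j^2=\sigma_j^2\chi_j$, where the $d\chi_j$ are independent chi-squared variables with $d$ degrees of freedom. Given the first round, the errors $\hat a_j-a_j$ are independent centered Gaussians with variances $\sigma_j^2/n_j\le\hat\sigma^2/(M\chi_j)$. Let
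$$\Phi(\chi)=\mathbb E_g\Big\|\sum_j\chi_j^{-1/2}g_jv_j\Big\|_Y^2.$$
This function is nonincreasing in each coordinate, so $\mathbb E[\chi_j\Phi]\le\mathbb E\chi_j\,\mathbb E\Phi=\mathbb E\Phi$. The risk is therefore at most
$$\frac1M\sum_j\sigma_j^2\,\mathbb E[\chi_j\Phi]\le\frac{\sigma^2}M\,\mathbb E\Big\|\sum_j\xi_jv_j\Big\|_Y^2.\tag{23}$$

To transfer (23) to $X_k$ uniformly in $f$, take any sequence of functions with $k\to\infty$. Pass to a subsequence on which $\nu/\sigma$ and all $\|\theta_j\|_2/\sigma$ converge. By (b), the finite array $\zeta/\sigma$ converges in distribution to a Gaussian array, and its second moments converge.

The squared error is a function of $\zeta$ that is homogeneous of degree two and bounded by a fixed multiple of $\sum\zeta_{ji}^2$. It is almost surely continuous at the limiting array. Indeed, each limiting ratio $\hat\sigma_j^2/\hat\sigma^2$ either has no atoms or is identically 0 or 1, and $n_j$ is continuous at these two endpoints. By uniform integrability, the normalized risks converge to the Gaussian one. This proves (11) for all large $k$.

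**Passive schemes.** Draw a block $J$ with $\Pr(J=j)=\|v_j\|_Y^2/V$. Draw independently $a_J\sim\mathcal N(0,\alpha b^2)$ and $\theta_J\sim\mathcal N(0,b^2I/k)$, and set the other blocks to zero. Then $\mathbb E\|F\|_{\mathcal H}^2=(1+\alpha)b^2$.

Fix the seed, and let $n_j'$ be the number of distinct vectors $x$ sampled in block $j$. These numbers do not depend on $J$, and their sum is at most $s'$. Reveal $J$ and the noise to the estimator. By (a), the posterior variance of $a_j$ given $J=j$ is at least $(1-o(1))\,b^2/(\alpha^{-1}+n_j')$, uniformly over designs. By Lemma 2 and the Cauchy–Schwarz inequality, the Bayes risk is at least
$$(1-o(1))\frac{b^2}V\sum_j\frac{\|v_j\|_Y^4}{\alpha^{-1}+n_j'}\ge(1-o(1))\frac{b^2V}{m/\alpha+s'}.\tag{24}$$
Divide by $(1+\alpha)b^2+\nu^2/\mu$, and take $\alpha=\sqrt{m/s'}$ and $b$ large. This gives the first bound in (12).

For the second bound, take $\alpha=1$ and $b^2=B^2/200$. Given $J$ and the seed, the posterior covariance is deterministic, and the posterior mean has RKHS norm at most $B/2$ with probability at least $24/25$. The second part of Lemma 2 then retains at least $12/25$ of (24) on the ball, which suffices.

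**The $\ell_p$ norm over all inputs.** Let $v_j\in\mathbb R^n$ and $\nu>0$. Append $R$ copies of $n$ new inputs, on which $f$ takes the values $\beta\sum_ja_jv_j$. The RKHS norm is unchanged. Measure errors by $(\beta R^{1/p})^{-1}\|\cdot\|_p$, which on $\mathcal H$ dominates the previous error norm.

The noise on the new inputs is not revealed. Their labels add at most $s'\beta^2\max_j\|v_j\|_\infty^2/\nu^2$ to the posterior precision of $a_J$. Hence (12) persists for small $\beta$, uniformly in $R$.

For the active scheme, the new inputs contribute exactly the previous error. The root mean square contribution of the old inputs is $O(R^{-1/p})(\|f\|_{\mathcal H}^2+\nu^2/\mu)^{1/2}$, uniformly in $f$. Taking $R$ large preserves (11). □

## Appendix C. Proof of Lemma 5

Let $d=\lceil48\log s\rceil$ and $m=\lfloor s/(4d)\rfloor$. The inputs are the pairs $(j,x)$, where $j\le m$ and $x$ is either a standard basis vector $e_i\in\mathbb R^s$ or an element of $\{\pm1/s\}^s$. With the kernel $\mathbf 1\{j=j'\}\,x^Tx'$,
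$$f(j,x)=\theta_j^Tx,\qquad\|f\|_{\mathcal H}^2=\sum_j\|\theta_j\|_2^2,\qquad\|f\|_\infty=\max_j\|\theta_j\|_\infty.$$

**The active scheme.** One label reveals $\theta_j^T\varepsilon$ for a uniform sign vector $\varepsilon$. Let $\hat\sigma_j^2$ be the mean square of $d$ independent such values, and put $\hat\sigma^2=\sum_j\hat\sigma_j^2$. Then $\mathbb E\hat\sigma^2=\|f\|_{\mathcal H}^2$.

For $\theta_j\ne0$, the variable $Z=(\theta_j^T\varepsilon)^2/\|\theta_j\|_2^2$ has $\mathbb EZ=1$ and $\mathbb EZ^2\le3$. Therefore $\mathbb Ee^{-Z/6}\le e^{-1/8}$. By Markov's inequality and a union bound, all blocks satisfy $\hat\sigma_j^2\ge\|\theta_j\|_2^2/2$, except with probability at most $me^{-d/24}\le1/s$.

Next request $n_j=1+\lfloor s\hat\sigma_j^2/(2\hat\sigma^2)\rfloor$ fresh values in block $j$, with $0/0=0$. The total number of labels is at most $s$. As in Mathé's method [18], let $\hat\theta_j$ be the average of $(\theta_j^T\varepsilon)\varepsilon$ over the fresh values.

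Given the first round, each coordinate of $\hat\theta_j-\theta_j$ is a Rademacher sum with variance at most $\|\theta_j\|_2^2/n_j$. This variance is at most $4\hat\sigma^2/s$ outside the exceptional event, and at most $\|f\|_{\mathcal H}^2$ always. The sub-Gaussian maximal inequality over at most $s^2$ coordinates gives
$$\mathbb E\|f-\hat f\|_\infty^2\le C\,\frac{\log s}s\,\|f\|_{\mathcal H}^2.$$

**Passive schemes.** The prior hides a spike in Gaussian noise, as in [19]. Let $\beta^2=m\log s/(20s)$, which lies in $[c,1]$ for large $s$. Draw independently a uniform block $J$, a uniform index $i_*\le s$, and $z\sim\mathcal N(0,I)$. Set
$$\theta_J=\tfrac14\left(z/\sqrt s+\beta e_{i_*}\right),$$
with all other blocks zero.

Fix the seed of a passive scheme with $5s$ labels. With probability at least $1/2$, block $J$ receives at most $10s/m$ labels. Given such a $J$, the labels are a function of $\Pi\theta_J$, for a fixed orthogonal projector $\Pi$ of rank at most $10s/m$. Comparing with the law for $\beta=0$, their mutual information with $i_*$ is at most
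$$\frac1s\sum_{i=1}^s\frac{s\beta^2}2\|\Pi e_i\|_2^2\le\frac{5s\beta^2}m=\frac{\log s}4.$$
By Fano's inequality, for $s\ge16$, any guess of $i_*$ is then wrong with conditional probability at least $1/2$.

With probability $1-o(1)$, the function lies in the unit ball and $\|z\|_\infty/\sqrt s\le\beta/4$. On this event, an estimate with uniform error below $\beta/16$ identifies $i_*$ as the maximizer of $\hat f(J,e_i)$. Hence the risk over the ball is at least $(1/4-o(1))\beta^2/256\ge c$. □
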